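# The Limit of Gradient Projection: Tight Lower Bounds for Private SGD in a Moving Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected DP-SGD, due to Zhou, Wu and Banerjee, removes the ambient dimension from private non-convex optimization when the gradients at each iterate lie near a $k$-dimensional subspace. Apart from the cost of estimating that subspace, it attains squared gradient norm $\tilde O(k/(n\epsilon))$. The best available lower bound has been the mean-estimation rate $k/(n\epsilon)^2$. We close this gap. When the empirical risk is $1$-smooth and each individual loss is $\rho$-smooth, the minimax rate is, up to logarithms, the smaller of $\sqrt k/(n\epsilon)$ and $(\sqrt{\rho k}/(n\epsilon))^{4/3}$. The lower bound applies to every $(\epsilon,\delta)$-private algorithm. It holds for constant $k$, when the subspaces are given for free, and when every gradient is within $n^{-100}$ of its subspace. The proof constructs a landscape in which each gradient depends appreciably on only $k$ statistics of the data, yet every stationary point reveals polynomially many.

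## 1 Introduction

In empirical risk minimization (ERM), a model $w\in\mathbb R^p$ is fitted to $n$ examples through the average loss $\hat L_n(w)$. For non-convex losses the usual goal is to make $\|\nabla\hat L_n(w)\|^2$ small. Under differential privacy (DP), noisy gradient descent achieves $\tilde O(\sqrt p/(n\epsilon))$, which says little about very large models.

Zhou, Wu and Banerjee (2021) proposed projecting the noisy gradient onto a $k$-dimensional subspace estimated from public data. The subspace is allowed to move with the iterate. Their Theorem 4 bounds the squared gradient norm of this method, PDP-SGD, by a privacy term $\tilde O(k/(n\epsilon))$ plus a subspace estimation term.

How far can the privacy term be improved, by any algorithm? We answer this question up to logarithmic factors.

**A tight rate.** Suppose that the subspaces are known, $\hat L_n$ is $1$-smooth, and individual losses are $\rho$-smooth. Informally, the optimal expected squared gradient norm is

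$$
\mathcal R=\min\left\{1,\ \frac{\sqrt k}{n\epsilon},\ \Big(\frac{\sqrt{\rho k}}{n\epsilon}\Big)^{4/3}\right\}. \tag{1}
$$

The privacy term of Zhou et al. uses only the smoothness of $\hat L_n$. In that generality, its factor $k$ can be lowered to $\sqrt k$, and its dependence on $n\epsilon$ is optimal. If every example is as smooth as the average, variance reduction raises the exponent to $4/3$, and no method raises it further.

**Public data.** The lower bound persists with roughly $\min\{n,1/\mathcal R\}$ public examples. For constant $\epsilon$ and a suitable $k=O(\log n)$, it persists with any amount of public data.

**The cost of movement.** For a fixed subspace, the exponential mechanism achieves $\tilde O(k^2/(n\epsilon)^2)$. At constant $k$ and $\epsilon$, letting the subspace move can therefore square the sample complexity.

**Related work.** Song et al. (2021), Kairouz et al. (2020) and Li et al. (2022) give other dimension-free upper bounds under low-rank assumptions. For smooth individual losses, Arora et al. (2023) and Tran and Cutkosky (2022) attain $\tilde O((\sqrt p/(n\epsilon))^{4/3})$. Lowy, Ullman and Wright (2024) improve this in low dimension. Our upper bound is a projected form of the algorithm of Arora et al.

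The closest lower bound is also due to Arora et al. It reduces from mean estimation and gives $\tilde\Omega(k/(n\epsilon)^2)$ in our setting. They argue informally that their rate is a barrier for methods built on private gradient oracles. Menart and Nikolov (2025) prove running-time lower bounds for such oracles on convex problems. Gaucher et al. (2026) prove a mean-estimation lower bound that arises from not knowing the subspace. Our bound is information-theoretic and holds with known subspaces. To our knowledge, it is the first for this problem to improve on the mean-estimation exponent of $n\epsilon$.

Several ingredients are borrowed:

- The privacy argument uses fingerprinting (Bun, Ullman and Vadhan, 2014) in score form (Cai, Wang and Zhang, 2023), with the padding of Bassily, Smith and Thakurta (2014). Ullah et al. (2024) earlier applied fingerprinting with public data.
- The construction uses Gromov's flat tori of bounded curvature (Gromov, 2022; Petrunin, 2023).
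- Its square-root scaling comes from embeddings of trees and lamplighter groups (Bourgain, 1986; Austin, Naor and Valette, 2010).
- Its gated doubling chain draws on Carmon et al. (2020) and on Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban and Overton, 2012).
- Periodic hard landscapes appear in the computational lower bounds of Hollender and Zampetakis (2023).

## 2 Preliminaries

The private dataset is $S=(x^{(1)},\dots,x^{(n)})$, and $\hat L_n(w)=\frac1n\sum_i\ell(w,x^{(i)})$. An algorithm may also receive $m$ public examples. It knows $\ell$ and an initial point $w_0$, has unlimited computation, and may output any $\hat w\in\mathbb R^p$.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm, or the operator norm of a linear or multilinear map. We write $D^j$ for the $j$-th derivative. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in\mathcal E]\le e^\epsilon\Pr[\mathcal A(S')\in\mathcal E]+\delta$ for every public dataset, every event $\mathcal E$, and all $S,S'$ that differ in one example.

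We take $0<\epsilon\le1$ throughout. The following assumptions hold for all $w,w',x$.

**Assumption 1.** $\|\nabla\ell(w,x)\|\le1$.

**Assumption 2.** $\|\nabla\ell(w,x)-\nabla\ell(w',x)\|\le\rho\|w-w'\|$, where $\rho\ge1$.

**Assumption 3.** The algorithm knows a measurable family of orthogonal projections $\Pi(w)$, each of rank at most $k$, such that $\|\nabla\ell(w,x)-\Pi(w)\nabla\ell(w,x)\|\le\eta$.

We call $S$ *regular* if $\hat L_n$ is $1$-smooth and $\hat L_n(w_0)-\inf\hat L_n\le1$. Privacy is required on all datasets, and accuracy on regular ones.

Zhou et al. require individual gradients to be Lipschitz in some pseudo-metric, which enters only their estimation term. Taking it to be $\rho\|w-w'\|$ shows that their setting allows every $\rho$. They also assume that the principal component of the gradient dominates the residual. Assumption 3 gives this for $\Pi(w)$ wherever $\|\nabla\hat L_n(w)\|\ge2\eta$.

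## 3 Limits of Projected Private Gradient Descent

We first construct the landscape, then derive the lower bound, and finally match it. Proofs are in the appendix.

### 3.1 A Hard Family with Low-Dimensional Gradients

Let $\mathcal X$ be the product of $T$ unit balls of $\mathbb R^d$, with blocks indexed by $s=0,\dots,T-1$. Call $\mu\in(\mathbb R^d)^T$ *balanced* if $\frac12\le\|\mu_s\|\le2$ for all $s$.

**Theorem 1 (Hard Family).** *Let $T\ge4$ be a power of two, and let $d\ge1$ and $L\ge\log_2T$ be integers. There exist $p\le CL(Td)^3$, a number $1\le B\le L^C$, a smooth function $g\ge0$ on $\mathbb R^p$ that vanishes somewhere, a smooth function $f(w,x)$ linear in $x$, and a continuous map $o:\mathbb R^p\to\mathcal X$, such that the following hold for all $w$.*

1. *(Regularity.) We have $\|\nabla g\|\le B\sqrt T$ and $\|\nabla^2g\|\le B$. For $x\in\mathcal X$, we have $|f|\le BT$ and $\|\nabla f\|,\|\nabla^2f\|\le B$.*
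2. *(Low dimension.) Some subspace $V(w)$ of dimension at most $16d+3$ contains $\nabla g(w)$ and is within distance $B2^{-L}$ of $\nabla f(w,x)$ for every $x\in\mathcal X$.*
3. *(Correlation.) If $\mu$ is balanced and $\|\nabla g(w)+\nabla f(w,\mu)\|\le1/B$, then $\langle\mu,o(w)\rangle\ge c_0T$, where $c_0\in(0,1)$ is absolute.*

The idea is visible in a simpler function of a clock $t$ and guesses $y_s\in\mathbb R^d$:

$$
\sum_s\Big[\tfrac12\|y_s\|^2-a(t-s)\langle\mu_s,y_s\rangle\Big].
$$

Here $a$ is a smooth sawtooth of period $T$, which rises quickly near $0$ and then falls at rate $1/T$. Stationarity in the current block $s\approx t$ forces its correlation $\langle\mu_s,y_s\rangle$ to be large. Stationarity in $t$ forces that correlation to equal the *average over all blocks*. Thus $O(d)$ derivatives certify correlation in $Td$ dimensions.

This function still has large gradients in the other blocks. To suppress them, we store each guess that is not in use on an exponentially stretched manifold. The main work is to extend the loss from that manifold to all of $\mathbb R^p$, without raising the rank or creating uncorrelated stationary points.

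### 3.2 Empirical Risk Lower Bound

**Theorem 2 (Lower Bound).** *Let $n\ge C$, $\delta\le1/n$, $k\ge35$, $\rho\ge1$ and $0<\eta<1$. Suppose that $m\le n/(C\ln n)$ or $k\ge C\ln n$. There is a loss satisfying Assumptions 1–3, in dimension $p\le Cn^6k^3\ln(n/\eta)$, with the following property.*

*For every $(\epsilon,\delta)$-DP algorithm there is a distribution $\mathcal P$ such that, when all private and public examples are drawn i.i.d. from $\mathcal P$, the dataset $S$ is regular with probability at least $1-1/n$, and*

$$
\mathbb E\Big[\|\nabla\hat L_n(\hat w)\|^2\,\mathbf 1\{S\text{ is regular}\}\Big]\ \ge\ \frac{1}{\ln^C(n/\eta)}\min\Big\{\mathcal R,\ \frac1{m+1}+\frac1n\Big\}.
$$

*For this $\mathcal P$, the inequality in Assumption 3 also holds for a top-$k$ eigenspace of $\Sigma(w)=\mathbb E[\nabla\ell(w,x)\nabla\ell(w,x)^\top]$, with $n^2k\eta$ in place of $\eta$.*

Since $\eta$ enters only through a logarithm, it may be any inverse polynomial. The last statement shows that the eigenspace sought by PDP-SGD captures the hard gradients almost perfectly. Since $p$ is polynomial, the theorem also excludes faster rates that carry factors of $\ln p$.

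### 3.3 Matching Upper Bounds

**Algorithm 1 (Projected SpiderBoost).** Fix integers $N,q\ge1$ and let $\varsigma=8\sqrt{\ln(1/\delta)}/(n\epsilon)$. Write $G_t=\Pi(w_t)\nabla\hat L_n(w_t)$. For $t=0,\dots,N-1$:

1. If $q$ divides $t$, set $\tilde g_t=G_t+b_t$. Here $b_t$ is isotropic Gaussian on the range of $\Pi(w_t)$, with variance $\varsigma^2\lceil N/q\rceil$ per coordinate.
2. Otherwise set $\tilde g_t=\tilde g_{t-1}+G_t-G_{t-1}+b_t$. Here $b_t$ is isotropic Gaussian on the sum of the ranges of $\Pi(w_t)$ and $\Pi(w_{t-1})$, with variance $\varsigma^2N(\rho\|w_t-w_{t-1}\|+2\eta)^2$ per coordinate.
3. Set $w_{t+1}=w_t-\tilde g_t/2$.

Output a uniformly random point among $w_0,\dots,w_{N-1}$.

**Theorem 3 (Upper Bounds).** *Suppose Assumptions 1–3 hold and $0<\delta\le1/2$.*

1. *Algorithm 1 is $(\epsilon,\delta)$-DP. For suitable $N,q$, it achieves $\mathbb E\|\nabla\hat L_n(\hat w)\|^2\le C(\mathcal R\ln(1/\delta)+\eta^2)$ on every regular dataset.*
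2. *If $\Pi$ is constant, an $(\epsilon,0)$-DP algorithm achieves $C\big((k\ln n/(n\epsilon))^2+\eta^2\big)$ on every regular dataset.*

With $q=1$, Algorithm 1 is full-batch PDP-SGD, and this choice already attains the term $\sqrt k/(n\epsilon)$. For $k\ge35$ and inverse-polynomial $\eta,\delta\le1/n$, Theorems 2 and 3 show that the minimax rate is $\tilde\Theta(\mathcal R)$.

## 4 Conclusion and Future Work

We determined the cost of privacy when gradients lie near known, moving subspaces. Projected gradient descent is optimal if only the empirical risk is assumed smooth. Its variance-reduced form is optimal if the individual losses are also smooth.

Three questions remain. Our lower bound degrades polylogarithmically in $1/\eta$, so exact rank $k$ is open. We do not claim that the hard instances have a uniform eigengap or a small $\gamma_2$ functional, which control the estimation term of Zhou et al., and such conditions might also lower the privacy term. Finally, our instances have $p\gg k$, so they do not settle the optimal rate in terms of $p$ alone.

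## A The Hard Family: Proofs for Section 3.1

In this appendix, $X\lesssim Y$ means $X\le L^CY$ for an absolute constant $C$. Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$
\vartheta(x)=1-\psi(x+1),\qquad \sigma(y)=\psi(\|y\|/2)\,y,\qquad h(u)=\sqrt{1+\|u\|^2}-1,\qquad \Lambda=200L.
$$

Then $\vartheta$ rises from $0$ to $1$ on $[0,1]$. The map $\sigma$ is the identity for $\|y\|\le2$ and vanishes for $\|y\|\ge4$. The first two derivatives of $\sigma$ and $h$ are bounded independently of the dimension.

### A.1 Stretched Registers

The next lemma stores a vector $y$ in a register $\xi=(y,v)$. The residual $r$ measures whether the register is consistent, and $\tau$ switches the stretching on. The maps $E$ and $Z$ encode and decode.

**Lemma 1.** *Let $d_0\ge1$ and $N\in\{L,2L\}$. There are $d_1\le CLd_0^3$, a number $20\le\Gamma\lesssim1$ depending only on $L$, and smooth maps $r(\tau,\xi)\in\mathbb R^{d_1}$, $Z(\xi)\in\mathbb R^{d_0}$, $E(y)\in\mathbb R^{d_0+d_1}$, such that the following hold for $\tau\in[0,1]$ and $\xi=(y,v)\in\mathbb R^{d_0}\times\mathbb R^{d_1}$.*

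*(a) We have $\|r-v\|\le\sqrt N$ and $\|Dr\|,\|D^2r\|\lesssim1$. If $\tau=0$ or $\|\xi\|\ge2\Gamma$, then $r=v$. For each $\tau$, some $v$ satisfies $r(\tau,(0,v))=0$.*

*(b) The matrix $D_\xi r$ has a right inverse of norm $\lesssim1$. Some $\dot v$ with $\|\dot v\|\lesssim1$ satisfies $\partial_\tau r+D_vr[\dot v]=0$.*

*(c) We have $\|Z\|\le4$, and $Z=0$ if $\|y\|\ge10$. Wherever $\Lambda\|r(1,\xi)\|^2\le1$,*

$$
\|Z(\xi)-\sigma(y)\|\le C\|r(1,\xi)\|,\qquad \|DZ\|,\|D^2Z\|\le C2^{-N}.
$$

*(d) If $\|y\|\le1$, then $E(y)$ has first component $y$ and $r(1,E(y))=0$. Moreover $\|E(y)\|\lesssim1$ and $\|D^jE(y)\|\le C2^{jN}$ for $j=1,2$.*

*Proof.* There is a multiset $\Omega$ of $O(d_0^3)$ vectors in $\{\pm1\}^{d_0}$ whose coordinates, under the uniform distribution, are $6$-wise independent uniform signs (Alon, Babai and Itai, 1986). Set

$$
\phi(y)=|\Omega|^{-1/2}\big(\cos\langle\zeta,y\rangle,\ \sin\langle\zeta,y\rangle\big)_{\zeta\in\Omega}.
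$$

Then $\|\phi\|=1$ and $D\phi^\top D\phi=\mathrm{Id}$. For $j\le3$ and unit vectors $x_1,\dots,x_j$, the Hölder and Khintchine inequalities give

$$
\|D^j\phi[x_1,\dots,x_j]\|^2=\mathbb E_\zeta\prod_{i\le j}\langle\zeta,x_i\rangle^2\le(2j-1)!!.
$$

Hence $\|D^2\phi\|\le2$ and $\|D^3\phi\|\le4$.

Write $v=(v_1,\dots,v_N)$ with $v_j\in\mathbb R^{2|\Omega|}$. Starting from $z_0=y$, define

$$
\begin{aligned}
e_j&=(N+1)\tau-j+1-\Lambda\textstyle\sum_{i<j}\|r_i\|^2,\\
r_j&=v_j-\vartheta(e_j)\,\phi(2z_{j-1}),\\
z_j&=2z_{j-1}+D\phi(2z_{j-1})^\top r_j .
\end{aligned}
$$

We first analyze $r^0=(r_1,\dots,r_N)$. Fix a point, and let $J\in\{0,\dots,N\}$ be the largest index with $e_{J+1}\ge0$. Since $e_{j+1}\le e_j-1$, the chain splits as follows.

- For $j\le J$, we have $e_j\ge1$. Thus $\vartheta(e_j)=1$ and all its derivatives vanish at the point. Also $\|r_j\|^2\le(N+1)/\Lambda\le1/64$.
- For $j\ge J+2$, we have $e_j<0$, so $r_j=v_j$ near the point.

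*Derivatives.* For $j\le J$ we may differentiate $z_j$ as $\mathcal N(2z_{j-1},v_j)$, where $\mathcal N(z,v)=z+D\phi(z)^\top(v-\phi(z))$. Since $D\phi^\top D\phi=\mathrm{Id}$, its derivative in $z$ is

$$
B_j:\ x\mapsto D^2\phi[x,\cdot]^\top r_j,\qquad \|B_j\|\le1/4 .
$$

Its derivative in $v$ has norm $1$. Its second derivatives are at most $C$, because $\|v_j\|\le9/8$. By induction,

$$
\|Dz_j\|\le\tfrac12\|Dz_{j-1}\|+1\le2,\qquad \|D^2z_j\|\le\tfrac12\|D^2z_{j-1}\|+C\le2C. \tag{2}
$$

So the first two derivatives of $r_1,\dots,r_J$, of $e_{J+1}$, and of $r_{J+1}$ (if $J<N$) are $\lesssim1$. The same then holds for $r^0$.

*Right inverse.* Given a desired variation $\dot r$, put $\dot z_J=0$ and solve

$$
\dot z_j=2(\mathrm{Id}+B_j)\dot z_{j-1}+D\phi(2z_{j-1})^\top\dot r_j
$$

backwards. Inductively, $\|\dot z_{j-1}\|\le\frac23(\|\dot z_j\|+\|\dot r\|)\le2\|\dot r\|$. Put $\dot y=\dot z_0$. For $j=1,\dots,N$ in order, let $\dot v_j$ be $\dot r_j$ plus the variation of $\vartheta(e_j)\phi(2z_{j-1})$. This produces the variation $\dot r$, and $\|(\dot y,\dot v)\|\lesssim\|\dot r\|$.

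Only the component $r_{J+1}$ can have a nonzero derivative in $\tau$ or in $v_{J+1}$. Hence $v^*=-\partial_\tau r^0$ satisfies $\partial_\tau r^0+D_vr^0[v^*]=0$.

*Cutoff.* Let $\psi_\Gamma(\xi)=\psi(\|\xi\|/\Gamma)$, where $\Gamma$ is a sufficiently large power of $L$, and define

$$
r(\tau,\xi)=r^0(\tau\psi_\Gamma(\xi),\xi).
$$

This perturbs the $\xi$-derivative by $\lesssim1/\Gamma$, so a right inverse of norm $\lesssim1$ persists. For the second claim in (b), take $\dot v=\psi_\Gamma v^*/(1-\tau D_v\psi_\Gamma[v^*])$, whose denominator is at least $1/2$.

For (a), it remains to find a zero. Put $y=0$ and choose the $v_j$ in order so that $r_j=0$. Then $\|\xi\|\le\sqrt N<\Gamma$, so the cutoff is inactive.

*Decoder and encoder.* Let $Y=2^{-N}z_N$, computed at $\tau=1$, and set $Z=\psi(\|y\|/5)\,\sigma(Y)$. Claim (c) is immediate for $\|y\|>10$.

Suppose that $\|y\|\le10$ and $\Lambda\|r(1,\xi)\|^2\le1$. Then $\|\xi\|<\Gamma$, so $r=r^0$ and $J=N$. Also $\|Y-y\|\le\sum_j2^{-j}\|r_j\|\le\|r\|<1$. If $\|y\|\ge5$, both $Z$ and $\sigma(y)$ vanish nearby. Otherwise $Z=\sigma(Y)$ nearby, and (c) follows from (2).

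Finally, take $E(y)=(y,\phi(2y),\dots,\phi(2^Ny))$. At this point, with $\tau=1$, induction gives $z_j=2^jy$ and $r_j=0$. The bounds on $\phi$ give the rest of (d). ∎

### A.2 The Construction

**The clock.** Let $\omega$ be the $T$-periodic extension of the bump $\vartheta(t+1)-\vartheta(t)$, which is supported on $[-1,1]$. Then $\omega\ge0$, $\sum_s\omega(t-s)=1$ and $\int_0^T\omega=1$. Let $a$ be the periodic function with $a'=\omega-1/T$ and $\min a=1$. It satisfies $a\le2$.

The function $\Delta(t)=\frac T2|\sin(\pi t/T)|$ is $\frac\pi2$-Lipschitz. It lies between $\operatorname{dist}(t,T\mathbb Z)$ and $\frac\pi2\operatorname{dist}(t,T\mathbb Z)$. Put

$$
q_s(t)=\big(1+\Delta(t-s)^2\big)^{1/4},\qquad \tau_s(t)=\vartheta(\Delta(t-s)-2).
$$

Differentiation and a harmonic sum give

$$
|q_s'|\le C/q_s,\qquad |q_s''|\le C/q_s^3,\qquad \sum_sq_s^{-2}\lesssim1. \tag{3}
$$

Also, $\tau_s$ is locally constant unless $q_s\le2$.

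**Windows.** A *window* is a proper dyadic subinterval $I$ of $\{0,\dots,T-1\}$, possibly a singleton. Write $I^+$ for its dyadic parent. For any dyadic interval put $\Delta_I=\Delta(t-\min I)/|I|$ and $\theta_I=\vartheta(\Delta_I-7)$. Each window has weights for loading, checking and reading:

$$
\alpha_I=\vartheta(\Delta_I-5)\vartheta(20-\Delta_I),\qquad
\chi_I=\vartheta(\Delta_I-6)\vartheta(19-\Delta_I),\qquad
\pi_I=\theta_I-\theta_{I^+}.
$$

These are smooth, and their first two derivatives are at most $C/|I|$. Since $|2\Delta_{I^+}-\Delta_I|\le2$, the weight $\pi_I$ is supported in $\{7\le\Delta_I\le18\}$, where $\chi_I=1$. In turn, $\chi_I$ is supported in $\{6\le\Delta_I\le19\}$, where $\alpha_I=1$. The full interval has $\theta=0$, so telescoping gives

$$
1-\theta_{\{s\}}+\sum_{I\ni s}\pi_I=1. \tag{4}
$$

Call $I$ *live* if $5\le\Delta_I\le20$. At any time $O(L)$ windows are live. For a live $I$ and $s\in I$,

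$$
q_s^2\ge\Delta(t-s)\ge3|I|,\qquad \tau_s=1,\qquad \tau_s'=0,\qquad a'(\cdot-s)=-1/T\text{ near }t. \tag{5}
$$

**Coordinates.** The parameter is $w=(t,(\xi_s)_s,(u_I)_I)$. Each $\xi_s=(b_s,v_s)$ is a register from Lemma 1 with $(d_0,N)=(d,2L)$. Each $u_I$ is a register with $(d_0,N)=(|I|d,L)$. The total dimension is $O(L(Td)^3)$. We write $r,Z,E$ for the maps of the relevant register, and set

$$
y_s=b_s/q_s,\qquad R_s=r(\tau_s,\xi_s/q_s),\qquad \hat y_s=Z(\xi_s/q_s),\qquad \Psi=\sum_sq_s^2\|R_s\|^2 .
$$

With $\hat y_I=(\hat y_s)_{s\in I}$, the target and the decoded content of a window are

$$
U_I=\alpha_I|I|\,E\Big(\frac{\hat y_I}{4\sqrt{|I|}}\Big),\qquad \hat u_I=4\sqrt{|I|}\;Z(u_I/|I|).
$$

**The common term.** Let $K=5\sup\|D\sigma\|$, and define

$$
h_0(y)=K\!\int_0^{\|y\|}\!x\,\psi\Big(\frac{x}{3\Gamma}\Big)dx,\qquad W(l)=\int_0^l\vartheta,\qquad l_s=\|b_s\|-2\Gamma q_s,\qquad \gamma_I=\psi(\Lambda\Psi/|I|).
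$$

Let $A$ be a sufficiently large power of $L$. It is chosen last, and the constants in $\lesssim$ do not depend on it. Set $g=g_1+g_2+g_3$, where

$$
\begin{aligned}
g_1&=A^3T\big(\sqrt{1+\Psi/T}-1\big),\\
g_2&=A\sum_I\big[(1-\gamma_I)h(u_I)+\gamma_Ih(u_I-U_I)\big],\\
g_3&=\sum_s\big[h_0(y_s)+W(l_s)\big].
\end{aligned}
$$

Clearly $g\ge0$. It vanishes if we take $t=0$ and all $b_s=0$, choose $v_s$ with $R_s=0$, and put $u_I=U_I$.

**The data term.** A single scalar detects inconsistent windows:

$$
M=\sum_I\chi_I|I|\Big[1-\psi\big(2\Lambda\|r(1,u_I/|I|)\|^2\big)\Big].
$$

Writing $X_I(t)=\big(\pi_I(t)\,a(t-s)\,x_s\big)_{s\in I}$, define

$$
f(w,x)=-\sum_s(1-\theta_{\{s\}})\,a(t-s)\langle x_s,\sigma(y_s)\rangle-\sum_I\psi(2M/|I|)\,\langle X_I,\hat u_I\rangle. \tag{6}
$$

Finally, let $o_s(w)=\sigma(y_s)/4$.

### A.3 Regularity and Low Dimension

*The function $\Psi$.* By Lemma 1(a), the function $Q(\tau,\xi)=\|r(\tau,\xi)\|^2-\|v\|^2$ is supported in $\|\xi\|\le2\Gamma$. It and its first two derivatives are $\lesssim1$. The $s$-th summand of $\Psi$ is

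$$
\Psi_s=\|v_s\|^2+q_s^2\,Q(\tau_s,\xi_s/q_s).
$$

For $q\ge1$, the function $q^2Q(\tau,\xi/q)$ has $q$-derivative $\lesssim q$, and its second derivatives in $(q,\xi)$ are $\lesssim1$. By (3), and since $\tau_s$ varies only when $q_s\le2$,

$$
\|\nabla^2_{\xi_s}\Psi_s\|\lesssim1,\qquad \|\partial_t\nabla_{\xi_s}\Psi_s\|\lesssim q_s^{-1},\qquad |\partial_t^2\Psi_s|\lesssim q_s^{-2}. \tag{7}
$$

The summands share only the variable $t$, so (3) gives $\|\nabla^2\Psi\|\lesssim1$. Since $\Psi\ge0$, this implies the upper bound in

$$
\sqrt\Psi\lesssim\|\nabla_\xi\Psi\|\le\|\nabla\Psi\|\lesssim\sqrt\Psi. \tag{8}
$$

The lower bound follows from $\nabla_{\xi_s}\Psi=2q_s(D_\xi r)^\top R_s$ and Lemma 1(b).

*The terms $g_1$ and $g_3$.* These bounds give $\|\nabla g_1\|\lesssim A^3\sqrt T$ and $\|\nabla^2g_1\|\lesssim A^3$. Each summand of $g_3$ has first and second derivatives $\lesssim1$ in $(q_s,b_s)$, so it also satisfies (7). Hence $\|\nabla g_3\|\lesssim\sqrt T$ and $\|\nabla^2g_3\|\lesssim1$.

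*The term $g_2$.* Write each summand as $h(u_I)+\gamma_IH_I$, where $H_I=h(u_I-U_I)-h(u_I)$. We have $|H_I|\le\|U_I\|\lesssim|I|$.

On the support of $\gamma_IH_I$, the window is live and $\Lambda\Psi\le2|I|$. By (5), Lemma 1(c) then applies to each $s\in I$. Either $\hat y_s$ vanishes nearby or $\|\xi_s/q_s\|\lesssim1$, so the first two derivatives of $\hat y_I/\sqrt{|I|}$ are $\lesssim4^{-L}$. By Lemma 1(d), those of $E(\hat y_I/(4\sqrt{|I|}))$ are $\lesssim2^{-L}\le1/|I|$. Therefore

$$
\|D^jU_I\|\lesssim1\quad\text{and}\quad\|D^jH_I\|\lesssim1\qquad\text{for }j=1,2,\text{ wherever }\Lambda\Psi\le2|I|. \tag{9}
$$

By (8), $\|D^j\gamma_I\|\lesssim|I|^{-j/2}$ for $j=1,2$. There are fewer than $2T$ windows and $O(L)$ live ones. Thus $\|\nabla g_2\|\lesssim A\sqrt T$ and $\|\nabla^2g_2\|\lesssim A$.

*The term $f$.* Lemma 1(a) gives $\|DM\|,\|D^2M\|\lesssim1$. Wherever the $I$-th window term of (6) is nonzero, we have $\chi_I=1$ and $M<|I|$. This forces $\Lambda\|r(1,u_I/|I|)\|^2<1$. So on the support of that term, Lemma 1(c) and (5) give, for $j=1,2$,

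$$
\|X_I\|,\|\hat u_I\|\le C\sqrt{|I|},\qquad \|D^jX_I\|\le\frac C{\sqrt{|I|}},\qquad \|D^j\hat u_I\|\le\frac{C2^{-L}}{\sqrt{|I|}}. \tag{10}
$$

The term is therefore $O(|I|)$, and its first two derivatives are $\lesssim1$. The first sum in (6) involves only the blocks with $\Delta(t-s)<8$, of which there are at most $16$. These terms and their first two derivatives are $O(1)$. This proves part 1 of Theorem 1, with $B$ a large enough power of $L$.

Let $V(w)$ be spanned by the $t$-axis, the coordinates $b_s$ of those blocks, $\nabla M(w)$ and $\nabla g(w)$. The only contributions to $\nabla f$ that can leave $V(w)$ come from differentiating $\hat u_I$. By (10), their total norm is $O(L2^{-L})$. This proves part 2.

### A.4 Every Stationary Point Is Correlated

Let $\mu$ be balanced, put $F=g+f(\cdot,\mu)$, and suppose that $\|\nabla F(w)\|\le1/A$.

**Step 1: the block registers are consistent.** By (3), (9) and the bounds on $f$,

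$$
\nabla_\xi F=c_\Psi\nabla_\xi\Psi+\nabla_\xi\sum_sW(l_s)+\mathrm{err},\qquad \|\mathrm{err}\|\lesssim A,
$$

where

$$
c_\Psi=\frac{A^3}{2\sqrt{1+\Psi/T}}+A\sum_I\frac{\Lambda}{|I|}\,\psi'\Big(\frac{\Lambda\Psi}{|I|}\Big)H_I .
$$

The second term of $c_\Psi$ has absolute value $\lesssim A$, and it vanishes for $\Psi\ge T$. Hence $c_\Psi\ge A^3/(4\sqrt{1+\Psi/T})$.

If $l_s>0$, then $\|y_s\|>2\Gamma$. In that case $\Psi$, $\hat y_s$ and $\sigma(y_s)$ are locally independent of $b_s$. So $\nabla_\xi\sum_sW(l_s)$ is orthogonal to $\nabla_\xi\Psi$, and $c_\Psi\|\nabla_\xi\Psi\|\lesssim A$. By (8), $\Psi/(1+\Psi/T)\lesssim A^{-4}$, and therefore

$$
\Psi\lesssim A^{-4}. \tag{11}
$$

In particular, every $\gamma_I$ equals $1$ near $w$.

When $l_s>0$, only $g_3$ contributes to $\nabla_{b_s}F$, and both of its terms point radially outward. Thus

$$
\sum_s\vartheta(l_s)^2\le A^{-2}. \tag{12}
$$

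It follows that $l_s<1$ and $\|y_s\|\le2\Gamma+1$ for all $s$. By (11) and Lemma 1(a), also $\|\xi_s/q_s\|\lesssim1$.

**Step 2: the windows hold the right values.** We now have $\nabla_{u_I}F=A\nabla h(u_I-U_I)+\nabla_{u_I}f$, so $\|u_I-U_I\|\lesssim1/A$.

If $6\le\Delta_I\le19$, then $r(1,U_I/|I|)=0$ by Lemma 1(d), and hence $\|r(1,u_I/|I|)\|\lesssim1/(A|I|)$. All other windows have $\chi_I=0$ nearby, so $M=0$ near $w$. For the same windows, Lemma 1(c) gives $\|\hat u_I-\hat y_I\|\lesssim1/A$, and $\|\hat y_s-\sigma(y_s)\|\le C\|R_s\|$ for $s\in I$. With (11),

$$
\big\|\hat u_I-(\sigma(y_s))_{s\in I}\big\|\lesssim1/A. \tag{13}
$$

**Step 3: the current blocks are correlated.** Suppose $\omega(t-s)>0$, so that $\Delta(t-s)<2$. Then $\tau_s=\theta_{\{s\}}=0$ and $q_s\le2$, and no live window contains $s$. Hence $g_1$ and $g_2$ are locally independent of $b_s$. Computing $q_s\nabla_{b_s}F$ and using (12), we get

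$$
\big\|Ky_s-a(t-s)D\sigma(y_s)^\top\mu_s\big\|\le4/A\le1/4.
$$

The choice of $K$ gives $\|y_s\|\le1$, where $\sigma$ is the identity. Consequently

$$
\langle\mu_s,\sigma(y_s)\rangle\ge\frac{\|\mu_s\|(\|\mu_s\|-1/4)}{K}\ge\frac1{8K}. \tag{14}
$$

**Step 4: advance the clock.** Take $\dot v_s$ from Lemma 1(b) at the point $(\tau_s,\xi_s/q_s)$, and consider the direction

$$
\dot t=1,\qquad \dot\xi_s=q_s'\,\xi_s/q_s+q_s\tau_s'\,(0,\dot v_s),\qquad \dot u_I=DU_I[\dot t,\dot\xi].
$$

Its norm is $\lesssim1$ by (3), (9) and Step 1. Hence $|\dot F|\lesssim1/A$.

Along this direction, $y_s$, $R_s$ and $u_I-U_I$ all have derivative zero. The three parts of $g$ therefore behave as follows.

- Since $|\dot\Psi|=\big|\sum_s2q_sq_s'\|R_s\|^2\big|\le C\Psi$, (11) gives $|\dot g_1|\lesssim1/A$.
- We have $\dot g_2=0$.
- Since $\dot l_s=l_sq_s'/q_s$, (3) and (12) give $|\dot g_3|\le\sum_s\vartheta(l_s)|q_s'|\lesssim1/A$.

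Thus $|\dot f|\lesssim1/A$.

On the support of $\pi_I$, we have $\alpha_I'=0$, and $\tau_s'=0$ for $s\in I$. So $\dot u_I=0$ there. As $M=0$ near $w$, only the explicit time weights in (6) contribute to $\dot f$. By (10) and (13), replacing each $\hat u_I$ by $(\sigma(y_s))_{s\in I}$ changes $\dot f$ by $\lesssim1/A$. After this replacement, (4) yields

$$
\Big|\sum_sa'(t-s)\langle\mu_s,\sigma(y_s)\rangle\Big|\lesssim1/A.
$$

Now substitute $a'=\omega-1/T$ and use (14). For large $A$,

$$
\frac1T\sum_s\langle\mu_s,\sigma(y_s)\rangle\ge\frac1{16K}.
$$

This proves part 3, with $c_0=1/(64K)$ and any $B\ge A$. ∎

## B Proofs for Section 3.2

**Lemma 2 (Fingerprinting).** *There is $c>0$ such that the following holds for all large $n$. Let $d$ be even, $T\le n^2$, $\delta\le1/n$, and*

$$
n^{-3/4}\le\lambda\le c\min\{1,\sqrt{Td}/(n\epsilon)\}.
$$

*Assume either (i) $m\le c\min\{\lambda^{-2},n/\ln n\}$, or (ii) $\lambda^2\le1/n$ and $d\ge c^{-1}\ln n$. Write $\mu=\frac1{n\lambda}\sum_{i\le n}x^{(i)}$.*

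*There is a prior over distributions on $\mathcal X$ with two properties. Under each of these distributions, $\mu$ is balanced with probability at least $1-1/n$, and $\mathbb E\|\mu\|^2\le2T$. Averaged over the prior, every $(\epsilon,\delta)$-DP algorithm with output $o\in\mathcal X$ satisfies $\mathbb E\langle\mu,o\rangle\le c_0T/4$.*

*Proof.* Split the coordinates into $H=Td/2$ planes, and write $e(\zeta)=(\cos\zeta,\sin\zeta)$. Draw $\theta_1,\dots,\theta_H$ independently and uniformly from $[0,2\pi)$.

An example is $0$ with probability $1-\beta$. Otherwise its $j$-th planar component is $\sqrt{2/d}\,e(\zeta_j)$, where the $\zeta_j$ are independent with densities $(1+\kappa\cos(\zeta_j-\theta_j))/(2\pi)$.

We use a standard consequence of privacy. Let $o,o'$ be the outputs on neighboring datasets, and let $|G|\le G_{\max}$. Integrating Definition 1 over the level sets of the positive and negative parts of $G$ gives

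$$
\mathbb EG(o)\le\mathbb EG(o')+2\epsilon\,\mathbb E|G(o')|+2\delta G_{\max}. \tag{15}
$$

**Case (i).** Take $\beta=\min\{1,n\lambda^2/(36\ln n)\}$ and $\kappa=2\lambda/\beta$. Then $\kappa\le1/2$ for large $n$. The mean $\nu=\mathbb E[\mu\mid\theta]$ has planar components $\sqrt{2/d}\,e(\theta_j)$, so $\|\nu_s\|=1$. Moreover,

$$
\mathbb E\|\mu_s-\nu_s\|^2\le\frac{\beta}{n\lambda^2}\le\frac1{36\ln n}. \tag{16}
$$

In particular, $\mathbb E\|\mu\|^2\le2T$.

The Hilbert-space Bernstein inequality (Pinelis, 1994) states that independent centered vectors $Y_i$ with $\|Y_i\|\le2$ and $\sum_i\mathbb E\|Y_i\|^2\le v$ satisfy $\Pr[\|\sum_iY_i\|\ge u]\le2\exp(-u^2/(2v+4u/3))$. With $v=n\beta$ and $u=n\lambda/2$, it gives $\Pr[\|\mu_s-\nu_s\|\ge1/2]\le2n^{-4}$. A union bound proves the claim about balance.

For each private or public example $i$, let $\mathsf s_i\in\mathbb R^H$ be the gradient in $\theta$ of its log-likelihood. It is zero if the example is zero. Otherwise, given $\theta$, its coordinates are independent, centered, and bounded by $2\kappa$.

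Define $z(o)\in\mathbb R^H$ by $z_j(o)=T^{-1}\sqrt{2/d}\,\langle e'(\theta_j),o_j\rangle$, where $o_j$ is the $j$-th planar component of $o$. Then $\|z(o)\|\le H^{-1/2}$. Since $e=-e''$, integration by parts in each periodic variable $\theta_j$ gives

$$
\frac1T\,\mathbb E\langle\nu,o\rangle=\sum_i\mathbb E\langle z(o),\mathsf s_i\rangle .
$$

For a private example $i$, fix $\theta$ and the data, and apply (15) to $G(o)=\langle z(o),\mathsf s_i\rangle$. The neighboring dataset replaces $x^{(i)}$ by $0$, and $G_{\max}=2\kappa$. Given $\theta$, the output $o'$ is independent of $x^{(i)}$. So, conditionally on $x^{(i)}\ne0$, the variable $G(o')$ has mean zero and variance at most $4\kappa^2/H$. The example contributes at most

$$
\beta\big(4\epsilon\kappa/\sqrt H+4\delta\kappa\big)=8\lambda\big(\epsilon/\sqrt H+\delta\big).
$$

By Cauchy–Schwarz, the public examples together contribute at most $2\kappa\sqrt{m\beta}=4\lambda\sqrt{m/\beta}$. With (16),

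$$
\frac1T\,\mathbb E\langle\mu,o\rangle\le8n\lambda\Big(\frac\epsilon{\sqrt H}+\delta\Big)+4\lambda\sqrt{\frac m\beta}+\frac1{6\sqrt{\ln n}}\le20c+24\sqrt c+\frac1{6\sqrt{\ln n}}.
$$

This is at most $c_0/4$ for small $c$ and large $n$.

**Case (ii).** Take $\kappa=0$ and $\beta=n\lambda^2$. There is now a single known distribution, so public examples are just independent randomness. We have $\mathbb E\|\mu_s\|^2=1$.

Let $n_1$ be the number of nonzero private examples. Since $n\beta\ge\sqrt n$, we have $n_1/(n\beta)\in[1/2,2]$ except with probability $e^{-\Omega(\sqrt n)}$.

Given $n_1$, the quantity $\|\mu_s\|^2$ equals $n_1/(n\beta)$ times an average of $d/2$ independent copies of $\|n_1^{-1/2}\sum_{i\le n_1}e(\zeta_i)\|^2$. These have mean $1$ and, by Hoeffding's inequality, sub-exponential norm $O(1)$. Their average lies in $[1/2,2]$ except with probability $2e^{-\Omega(d)}$. For small $c$, a union bound proves the claim about balance.

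Apply (15) as before to $G(o)=\langle x^{(i)},o\rangle/T$. Here $G_{\max}=1$. Conditionally on $x^{(i)}\neq0$, the variable $G(o')$ has mean zero and variance at most $1/(Td)$. Hence

$$
\frac1T\,\mathbb E\langle\mu,o\rangle\le2n\lambda\big(\epsilon/\sqrt{Td}+\delta\big)\le4c\le c_0/4. \qquad ∎
$$

**Proof of Theorem 2.** Put $m'=m+1$ if $m\le n/(C\ln n)$, and $m'=n$ otherwise. For a small absolute constant $c'$, set

$$
\lambda=c'\min\{\mathcal R,1/m'\}^{1/2},\qquad \rho'=\min\{\rho,1/\lambda\},\qquad d=2\Big\lfloor\frac{k-3}{32}\Big\rfloor,\qquad L=\Big\lceil\log_2\frac{n^2}\eta\Big\rceil .
$$

Let $T$ be the largest power of two not exceeding $\rho'/\lambda$.

We have $d\ge k/33$ and $16d+3\le k$. Since $\mathcal R\ge n^{-4/3}$, for large $n$ we also have $\lambda\ge n^{-3/4}$ and $4\le T\le\lambda^{-2}\le n^2$. By (1),

$$
\frac{\lambda^2}{T}\le2\max\Big\{\frac{\lambda^3}\rho,\ \lambda^4\Big\}\le\frac{2c'^3k}{(n\epsilon)^2}.
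$$

So Lemma 2 applies, in case (i) for the first choice of $m'$ and in case (ii) for the second.

Take $g,f,o,B$ from Theorem 1 and define

$$
\ell(w,x)=\frac{\lambda g(\rho'w)+f(\rho'w,x)}{4B\rho'} .
$$

Choose $w_0$ with $g(\rho'w_0)=0$, and let $\Pi(w)$ project onto $V(\rho'w)$. Since $\lambda\sqrt T\le1$, $\rho'\le\rho$ and $2^{-L}\le\eta$, Assumptions 1–3 hold. By linearity,

$$
\hat L_n(w)=\frac{\lambda}{4B\rho'}\big[g(\rho'w)+f(\rho'w,\mu)\big].
$$

If $\mu$ is balanced, this function has smoothness at most $\lambda\rho'\le1$ and initial gap at most $\lambda T/\rho'\le1$. So $S$ is regular.

For the output $\hat w$ of a private algorithm, put $Y=\langle\mu,o(\rho'\hat w)\rangle/T$. Lemma 2 gives $\mathbb EY\le c_0/4$ and $\mathbb EY^2\le2$. By Theorem 1, $Y\ge c_0$ on the event that $\mu$ is balanced and $\|\nabla\hat L_n(\hat w)\|\le\lambda/(4B^2)$. If this event fails with probability $u$, then Cauchy–Schwarz gives

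$$
c_0/4\ge c_0(1-u)-\sqrt{2u}.
$$

Hence $u\ge c_0^2/8$. So with probability at least $c_0^2/8-1/n$, the dataset is regular and the gradient norm exceeds $\lambda/(4B^2)$. Some distribution $\mathcal P$ in the prior attains at least this probability. The lower bound follows from $B\le L^C$ and $1/m'\ge(\frac1{m+1}+\frac1n)/O(\ln n)$.

For the last statement, fix $w$. The residual of $\nabla\ell(w,x)$ from a top-$k$ eigenspace of $\Sigma(w)$ is affine in $x$. Write it as $b+\mathsf A(x-\mathbb Ex)$. A top eigenspace minimizes the mean squared residual, so

$$
\|b\|^2+\operatorname{tr}\big(\mathsf A\operatorname{Cov}(x)\mathsf A^\top\big)\le\eta^2 .
$$

In both cases of Lemma 2, $\beta\ge1/n$, $\mathbb E[e(\zeta_j)e(\zeta_j)^\top]=\mathrm{Id}/2$ and $\|\mathbb Ee(\zeta_j)\|\le1/4$. Thus $\operatorname{Cov}(x)\succeq\frac{\beta}{2d}\mathrm{Id}$, and $\|\mathsf A\|\le\sqrt{2nk}\,\eta$. Since $\|x-\mathbb Ex\|\le2\sqrt T\le2n$, every residual is at most $(1+2n\sqrt{2nk})\eta\le n^2k\eta$. ∎

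## C Proofs for Section 3.3

**Proof of Theorem 3, part 1.** The vector $G_t$ has sensitivity $2/n$. By Assumptions 2 and 3, $G_t-G_{t-1}$ has sensitivity at most $2(\rho\|w_t-w_{t-1}\|+2\eta)/n$. Each lies in the subspace where its noise is added, and that subspace is determined by earlier outputs.

We use three facts from Bun and Steinke (2016). A Gaussian mechanism with sensitivity $\Delta$ and variance $v$ is $\Delta^2/(2v)$-zCDP. These parameters add under adaptive composition. Finally, $z$-zCDP implies $(z+2\sqrt{z\ln(1/\delta)},\delta)$-DP. Here $z\le4/(n\varsigma)^2=\epsilon^2/(16\ln(1/\delta))$, which proves privacy.

For accuracy, put $\nu=k\varsigma^2$ and $e_t=\tilde g_t-\nabla\hat L_n(w_t)$. Smoothness of $\hat L_n$ gives

$$
\|\nabla\hat L_n(w_t)\|^2\le4\big(\hat L_n(w_t)-\hat L_n(w_{t+1})\big)+\|e_t\|^2-\tfrac12\|\tilde g_t\|^2. \tag{17}
$$

Also $\|e_t\|^2\le2\|\tilde g_t-G_t\|^2+2\eta^2$. The vector $\tilde g_t-G_t$ is the sum of the noise vectors since the last multiple of $q$, and these are martingale differences. Each noise vector from step 2 appears in at most $q-1$ such sums. Therefore

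$$
\sum_t\mathbb E\|e_t\|^2\le2N\nu\lceil N/q\rceil+2N\eta^2+2(q-1)N\nu\sum_t\big(\rho^2\,\mathbb E\|\tilde g_t\|^2+16\eta^2\big).
$$

If $4(q-1)N\nu\rho^2\le1$, summing (17) yields

$$
\mathbb E\|\nabla\hat L_n(\hat w)\|^2\le4/N+2\nu\lceil N/q\rceil+10\eta^2 .
$$

Gradient norms never exceed $1$, so we may assume $\nu\le1$. The choice $q=1$, $N=\lceil\nu^{-1/2}\rceil$ gives $O(\sqrt\nu+\eta^2)$.

Now put $\alpha=(\rho\nu)^{1/3}$. It remains to treat the case $\alpha^2\le\min\{\sqrt\nu,1/4\}$, in which $\rho\alpha\le1$. The choice $N=\lfloor1/(4\alpha^2)\rfloor$, $q=\lfloor1/(\rho\alpha)\rfloor$ satisfies the condition above and gives $O(\alpha^2+\eta^2)$. ∎

**Proof of Theorem 3, part 2.** Consider gradient descent with unit step size on the restriction of $\hat L_n$ to $w_0+\operatorname{range}\Pi$. Each step has length at most $1$ and lowers the loss by at least $\|\Pi\nabla\hat L_n\|^2/2$. Hence some point of this affine space within distance $2n^2$ of $w_0$ has $\|\nabla\hat L_n\|\le1/n+\eta$.

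That ball has a data-independent $1/n$-net $\mathcal K$ of size at most $(5n^3)^k$. By smoothness, some point of $\mathcal K$ has gradient norm at most $2/n+\eta$.

Sample $\hat w\in\mathcal K$ with probability proportional to $\exp(-n\epsilon\|\nabla\hat L_n(\hat w)\|/4)$. The score has sensitivity $2/n$, so this is $(\epsilon,0)$-DP (McSherry and Talwar, 2007). By a union bound, the sampled norm exceeds the minimum over $\mathcal K$ by more than $4(\ln|\mathcal K|+u)/(n\epsilon)$ with probability at most $e^{-u}$. Integrating this tail proves the claim. ∎
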